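\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[a4paper, total={7in, 9in}]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[subsection]
\newtheorem{proposition}{Proposition}[subsection]
\newtheorem{lemma}{Lemma}[subsection]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[subsection]
\newtheorem{remark}{Remark}[subsection]
\newtheorem{example}{Example}[subsection]
\newcommand{\one}{\mathbf 1}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}

\title{The Pseudo Weak Lack-of-Memory Property\\ for Arbitrary Generators and Dimensions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
\noindent We study the pseudo weak lack-of-memory equation
$\bar F(x+t\one)=\bar F(x)\otimes_h\bar F(t\one)$, where
$a\otimes_h b=h(h^{-1}(a)h^{-1}(b))$ and the generator $h$ is an increasing bijection of $[0,1]$.
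We give a necessary and sufficient condition for a solution to be the survival function of a positive random vector. It holds in every dimension, for every generator, and with no differentiability assumption. The condition of Ricci (2024) is bivariate, requires smoothness, and leaves the sign of the joint density to be checked. In two dimensions our criterion reduces to one monotonicity condition for each marginal and one inequality at the origin. From this we identify the generators that admit non-degenerate distributions and find the exact range of Kendall's tau, which is $(-1/2,1]$ for the standard product. When the minimum of the vector has some infinite exponential moment, we represent the distribution by a unique mixing law, and we characterize the generators for which every mixing law occurs.
\end{abstract}

\section{Introduction}
Marshall and Olkin (1967) described the lifetimes of a system that does not age, as long as all its components are working, by the weak lack-of-memory property
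\begin{equation}\label{standard}
\bar G(x+t\one)=\bar G(x)\,\bar G(t\one),\qquad x\in[0,\infty)^d,\ t\ge0,
\end{equation}
where $\one=(1,\dots,1)$. The survival functions satisfying (\ref{standard}) are well understood. Block and Basu (1974) characterized the absolutely continuous bivariate ones, and Ghurye and Marshall (1984) gave a stochastic representation in any dimension. Kulkarni (2006) expressed the bivariate conditions through the marginal hazard rates. A survey is given in Lin et al.\ (2019).

Ricci (2024) replaced the product in (\ref{standard}) by the pseudo product $a\otimes_hb=h(h^{-1}(a)h^{-1}(b))$. This gives the pseudo weak lack-of-memory property
\begin{equation}\label{pseudo}
\bar F(x+t\one)=\bar F(x)\otimes_h\bar F(t\one),\qquad x\in[0,\infty)^d,\ t\ge0,
\end{equation}
which he considered for $d=2$. Mulinacci and Ricci (2025) proved that the same bivariate class arises when the residual lifetimes follow a time dependent distortion of the original distribution. In particular, it contains the Gompertz model of Marshall and Olkin (2015).

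Solving (\ref{pseudo}) is easy. The difficulty is to decide which solutions are survival functions. Proposition 3.3.1 of Ricci (2024) assumes that $d=2$, that $h$ and the marginal survival functions are twice differentiable, and that $h'>0$ on $[0,1]$. It states that a solution with $\bar F(t,t)=h(e^{-\lambda t})$ and marginal densities $f_1,f_2$ is a survival function if and only if
\begin{equation}\label{ricci}
\frac{\partial^2\bar F}{\partial x_1\partial x_2}\ge0\quad\text{for }x_1\ne x_2,
\qquad\qquad \lambda\le\frac{f_1(0)+f_2(0)}{h'(1)} .
\end{equation}
Both Ricci (2024) and Mulinacci and Ricci (2025) point out that deciding this question is hard in general. The theory of distorted distributions provides sufficient conditions: see Morillas (2005), Ressel (2012), Herrmann et al.\ (2026), and the results of Ghiselli Ricci quoted in Section 3.3 of Ricci (2024). These are not necessary for a given solution, and $h^{-1}\circ\bar F$ need not be a survival function at all.

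In this paper we remove the restrictions on the dimension, on the generator and on the marginals. Every survival function satisfying (\ref{pseudo}) has the form $\psi\circ\ell$, where $\psi(t)=h(e^{-\lambda t})$ is the survival function of the minimum and $\ell(x+t\one)=\ell(x)+t$. Our main result, Proposition \ref{main}, separates the two ingredients. It shows that $\psi\circ\ell$ is a survival function exactly when $\ell$ defines a certain $\R^d$-valued measure, whose direction lies in convex cones that depend only on $\psi$. It also gives the distribution, with all its singular parts.

The criterion becomes explicit in two situations. For $d=2$ the generator matters only through one monotone function $m$, and the first condition in (\ref{ricci}) is replaced by the monotonicity of two functions of one variable (Proposition \ref{biv}). In any dimension, if the minimum has some infinite exponential moment, then $\ell$ is generated by a random vector with a unique law (Proposition \ref{repr}). Under a monotonicity condition on $\psi$, which we show to be necessary and sufficient, this parametrizes all the distributions with the given $\psi$.

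The paper is organized as follows. Section 2 recalls the standard case and proves a chain rule for mixed derivatives. Section 3 contains the criterion, its bivariate form and examples. Section 4 deals with ties, with the restrictions imposed on the generator, and with the representation. Section 5 studies the Kendall distribution function and Kendall's tau, and Section 6 concludes.

\section{Preliminaries}
Throughout, $d\ge2$ and lifetimes take values in $O=(0,\infty)^d$. Inequalities between vectors are componentwise. We write $\one_I$ for the indicator vector of $I\subseteq[d]=\{1,\dots,d\}$ and $e_i=\one_{\{i\}}$. Derivatives are distributional unless they are evaluated at a point, and Radon measures may be signed. We set
$$D_I=(-1)^{|I|}\prod_{i\in I}\partial_i,\qquad D=D_{[d]},\qquad \Sigma=\{w\in[0,\infty)^d:\min_iw_i=0\}.$$
For a random vector $X$ we put $U=\min_iX_i$ and $W=X-U\one\in\Sigma$.

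\subsection{Standard Lack-of-Memory Property}
We shall use the following result from Section 3 of Ghurye and Marshall (1984).
\begin{theorem}\label{GM}
A survival function $\bar G$ satisfies (\ref{standard}) with $\bar G(t\one)=e^{-bt}$, $b>0$, if and only if it is the survival function of $\xi_b\one+Z$, where $\xi_b$ is exponential with rate $b$ and $Z$ is an independent random vector in $\Sigma$.
\end{theorem}
In that case $\bar G(x)=\E\exp(-b\max_i(x_i-Z_i))$. The law of $Z$ is determined by $\bar G$, since it is the law of $W$.

\subsection{Pseudo Product and Profiles}
Let $\bar F$ be a survival function satisfying (\ref{pseudo}). Then $t\mapsto h^{-1}(\bar F(t\one))$ is a multiplicative survival function, so
$$\psi(t):=\bar F(t\one)=h(e^{-\lambda t})$$
for some $\lambda>0$. Following Ricci (2024), we call $\psi$ a pseudo-exponential function. Every decreasing bijection $\psi:[0,\infty)\to(0,1]$ is of this form, and $\psi(s)\otimes_h\psi(t)=\psi(s+t)$. Since $\bar F(x)\ge\psi(\max_ix_i)>0$, the function $\ell=\psi^{-1}\circ\bar F$ is finite, and (\ref{pseudo}) reads $\ell(x+t\one)=\ell(x)+t$. This identity extends $\ell$ to $\R^d$.

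\begin{definition}
A \emph{profile} is a function $\ell:\R^d\to\R$, non-decreasing in each variable, such that $\ell(0)=0$, $\ell(x+t\one)=\ell(x)+t$ for all $x$ and $t$, and $\ell(te_i)\to\infty$ as $t\to\infty$ for each $i$. It is \emph{admissible} for $\psi$ if $\psi\circ\ell$ is a survival function on $[0,\infty)^d$.
\end{definition}

Thus the survival functions satisfying (\ref{pseudo}) are exactly the functions $\psi\circ\ell$ with $\ell$ admissible. A profile is $1$-Lipschitz for the maximum norm and is positive on $O$. The function $\psi\circ\ell$ is continuous, equals $1$ at the origin, and tends to $0$ when any coordinate tends to infinity. Hence $\ell$ is admissible if and only if $D(\psi\circ\ell)\ge0$ on $O$, and $D(\psi\circ\ell)$ is then the law of the corresponding vector $X$.

We shall smooth $\psi$ from one side. Let $R_n$ have a $C^\infty$ density $\rho_n$ with compact support in $(0,1/n)$, and let $\psi_n(s)=\E\psi(s+R_n)$ for $s\ge0$. Then $\psi_n$ is smooth, $\psi_n'<0$, all derivatives of $\psi_n$ vanish at infinity, and $\psi_n\to\psi$ uniformly. If $X$ has survival function $\psi\circ\ell$ and is independent of $R_n$, then
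\begin{equation}\label{smooth}
P(X-R_n\one>x)=\psi_n(\ell(x)),\qquad x\ge0.
\end{equation}
So the smoothing preserves positivity and leaves the profile unchanged.

\subsection{A Chain Rule for Mixed Derivatives}
For smooth functions the next lemma is a rearrangement of the Fa\`a di Bruno formula, which Basu and Owen (2016) use to control the variation of compositions. We need it when the inner function is only Lipschitz.

\begin{lemma}\label{chain}
Let $u$ be locally Lipschitz on an open set $\Omega\subseteq\R^d$, and suppose that $D(u^j)$ is a Radon measure for $j=1,\dots,d$. Put
$$\Gamma_k=\frac{(-1)^k}{k!}\sum_{j=1}^k\binom kj(-u)^{k-j}D(u^j),\qquad k=1,\dots,d.$$
If $\varphi$ is smooth on an open interval containing $u(\Omega)$, then
\begin{equation}\label{chaineq}
D(\varphi\circ u)=\sum_{k=1}^d(-1)^k\varphi^{(k)}(u)\,\Gamma_k .
\end{equation}
Moreover, $\Gamma_d=\prod_i\partial_iu\;dx$.
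\end{lemma}
\begin{proof}
Let $Q$ be a half-open box with closure in $\Omega$. Write $V_Q(v)$ for the alternating sum of $v$ over the vertices of $Q$, with positive sign at the lower vertex. For continuous $v$ and a Radon measure $\mu$, we have $Dv=\mu$ if and only if $V_Q(v)=\mu(Q)$ for all such boxes.

Cut $Q$ into $n^d$ congruent boxes $Q'$, and let $a_{Q'}$ be the value of $u$ at the lower vertex of $Q'$. The step function $a_n$ equal to $a_{Q'}$ on $Q'$ converges to $u$ uniformly on $Q$. On the closure of $Q'$ we have $u-a_{Q'}=O(1/n)$, so the Taylor polynomial of degree $d$ of $\varphi$ at $a_{Q'}$ approximates $\varphi\circ u$ within $O(n^{-d-1})$. Summing over the boxes,
\begin{align*}
V_Q(\varphi\circ u)&=\sum_{k=1}^d\sum_{Q'}\frac{\varphi^{(k)}(a_{Q'})}{k!}V_{Q'}\big((u-a_{Q'})^k\big)+O(1/n)\\
&=\sum_{k=1}^d\frac1{k!}\sum_{j=1}^k\binom kj\int_Q\varphi^{(k)}(a_n)(-a_n)^{k-j}\,D(u^j)+O(1/n).
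\end{align*}
Letting $n\to\infty$ gives (\ref{chaineq}). In the same way,
$$\Gamma_d(Q)=\lim_n\frac{(-1)^d}{d!}\sum_{Q'}V_{Q'}\big((u-a_{Q'})^d\big).$$
The ratios $V_{Q'}((u-a_{Q'})^d)/|Q'|$ are uniformly bounded. If $u$ is differentiable at $x$, the ratio for the box containing $x$ tends to $(-1)^dd!\prod_i\partial_iu(x)$. Rademacher's theorem and dominated convergence finish the proof.
\end{proof}

We also need the classical sufficient condition for distortions, due to Morillas (2005) and Ressel (2012), in the following local form.
\begin{lemma}\label{comp}
Let $v$ be continuous on $O$, with $D_Iv\ge0$ for all $I\ne\emptyset$. Let $g$ be continuous on an open interval containing $v(O)$, with $g^{(k)}\ge0$ for $1\le k\le d$. Then $D(g\circ v)\ge0$.
\end{lemma}
\begin{proof}
For smooth functions, $D(g\circ v)=\sum_\pi g^{(|\pi|)}(v)\prod_{I\in\pi}D_Iv$, where $\pi$ runs over the partitions of $[d]$. In general, mollify $g$ and $v$ on compact sets and pass to the limit.
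\end{proof}

\section{Pseudo Weak Lack-of-Memory Property}
In this section we determine the admissible profiles of an arbitrary pseudo-exponential function $\psi$.

\subsection{Multivariate Case}
Given a profile $\ell$, we use on $\R^d$ the coordinates
$$w=x-(\min_ix_i)\one\in\Sigma,\qquad s=\ell(x)\in\R .$$
They define a homeomorphism onto $\Sigma\times\R$, with inverse $x=w+(s-\ell(w))\one$. The orthant $O$ becomes $\{s>\ell(w)\}$, and translations along $\one$ act on $s$ only.

\begin{definition}
A profile is \emph{regular} if $D(\ell^j)$ is a Radon measure on $\R^d$ for $j=1,\dots,d$.
\end{definition}

For a regular profile, Lemma \ref{chain} gives
\begin{equation}\label{generating}
e^{b\ell}\,D(e^{-b\ell})=\sum_{k=1}^db^k\,\Gamma_k,\qquad b\in\R .
\end{equation}
The left side is invariant under translations along $\one$, and hence so is each $\Gamma_k$. Therefore $\Gamma_k=\gamma_k(dw)\,ds$ for Radon measures $\gamma_1,\dots,\gamma_d$ on $\Sigma$. We write
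$$\nu=\sum_k|\gamma_k|,\qquad c(w)=\Big(\frac{d\gamma_1}{d\nu}(w),\dots,\frac{d\gamma_d}{d\nu}(w)\Big).$$
These objects depend on $\ell$ alone. To $\psi$ we attach, for $a\ge0$, the closed convex cone
$$\mathcal K_\psi(a)=\{c\in\R^d:\ L_c\psi\ge0\text{ on }(a,\infty)\},\qquad\text{where }L_c\psi=\sum_{k=1}^dc_k(-1)^k\psi^{(k)}.$$

\begin{proposition}\label{main}
Let $\psi$ be any pseudo-exponential function and $\ell$ any profile on $\R^d$. Then $\psi\circ\ell$ is a survival function if and only if $\ell$ is regular and
\begin{equation}\label{cone}
c(w)\in\mathcal K_\psi(\ell(w))\qquad\text{for $\nu$-almost every }w\in\Sigma .
\end{equation}
In that case, if $X$ has survival function $\psi\circ\ell$ and $S=\ell(X)=U+\ell(W)$, then
\begin{equation}\label{law}
P(W\in dw,\ S\in ds)=\nu(dw)\,(L_{c(w)}\psi)(ds),\qquad s>\ell(w).
\end{equation}
\end{proposition}
\begin{proof}
We first show that an admissible profile is regular. The function $u=\psi_1\circ\ell$ is Lipschitz on $O$. By (\ref{smooth}), $u^j(x)$ is the probability that the componentwise minimum of $j$ independent copies of $X-R_1\one$ exceeds $x$. Hence $D(u^j)\ge0$ on $O$ for every $j$. Since $\psi_1^{-1}$ is smooth, Lemma \ref{chain} with $\varphi=(\psi_1^{-1})^j$ shows that $D(\ell^j)$ is a Radon measure on $O$ for every $j$. The identity $\ell(x)^j=(\ell(x+t\one)-t)^j$ extends this to $O-t\one$ for all $t$, and so to $\R^d$.

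Now let $\ell$ be any regular profile. By Lemma \ref{chain},
\begin{equation}\label{lawn}
D(\psi_n\circ\ell)=L_{c(w)}\psi_n(s)\,\nu(dw)\,ds\qquad\text{on }\{s>\ell(w)\}.
\end{equation}
If $\ell$ is admissible, these measures are non-negative by (\ref{smooth}). By Fubini's theorem and continuity in $s$, for $\nu$-almost every $w$ we have $L_{c(w)}\psi_n(s)\ge0$ for all $n$ and all $s>\ell(w)$. Letting $n\to\infty$ gives (\ref{cone}).

Conversely, assume (\ref{cone}). For $s>\ell(w)$, the number $L_{c(w)}\psi_n(s)$ is the value of the distribution $L_{c(w)}\psi$ on the non-negative test function $\rho_n(\cdot-s)$, which is supported in $(\ell(w),\infty)$. So (\ref{lawn}) is non-negative. In the limit, $D(\psi\circ\ell)\ge0$ on $O$.

Finally, take $g\in C_c(\Sigma)$ and $\chi\in C_c^\infty(0,\infty)$. By (\ref{smooth}), (\ref{lawn}) and integration by parts,
$$\E[g(W)\chi(U-R_n)]=\int g(w)\sum_kc_k(w)\int\chi^{(k)}(s-\ell(w))\,\psi_n(s)\,ds\;\nu(dw).$$
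Letting $n\to\infty$ gives (\ref{law}).
\end{proof}

\begin{remark}
For $\psi(s)=e^{-bs}$, every $L_c\psi$ is a multiple of $\psi$, and (\ref{law}) gives the independence of $U$ and $W$ in Theorem \ref{GM}. For a general generator, independence is replaced by the fact that the conditional laws of $S$ given $W$ are restrictions to half-lines of linear combinations of $\psi',\dots,\psi^{(d)}$.
\end{remark}

\subsection{Bivariate Case}
Let $\bar F_1,\bar F_2$ be strictly positive survival functions of positive random variables, and let $A_i=\psi^{-1}\circ\bar F_i$. The solution of (\ref{pseudo}) with these marginals and with diagonal $\psi$ is
\begin{equation}\label{bivF}
\bar F(x_1,x_2)=\begin{cases}\psi\big(x_2+A_1(x_1-x_2)\big),&x_1\ge x_2,\\ \psi\big(x_1+A_2(x_2-x_1)\big),&x_1<x_2.\end{cases}
\end{equation}
The generator will enter only through
$$m(a)=\sup\{b\in\R:\ \psi''+b\psi'\ge0\text{ on }(a,\infty)\},\qquad M(a)=\int_0^am(v)\,dv,$$
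with $\sup\emptyset=-\infty$. On $(a,\infty)$ the distribution $\psi'$ is non-positive and non-zero. So the set in braces is either empty or the half-line $(-\infty,m(a)]$, with $m(a)<\infty$. The function $m$ is non-decreasing. Hence either $M$ is finite and convex on $[0,\infty)$, or $M=-\infty$ on $(0,\infty)$. If $h\in C^2(0,1)$ and $h'>0$ on $(0,1)$, then
\begin{equation}\label{mh}
m(a)=\inf_{s>a}\frac{\psi''(s)}{-\psi'(s)}=\lambda\Big(1+\inf_{0<u<e^{-\lambda a}}\frac{u\,h''(u)}{h'(u)}\Big).
\end{equation}

\begin{proposition}\label{biv}
Let $\psi$ be any pseudo-exponential function.
\begin{enumerate}
\item If $M$ is finite, (\ref{bivF}) is a survival function if and only if $A_1,A_2$ are $1$-Lipschitz and the functions $r_i=1-A_i'$ have right-continuous versions on $[0,\infty)$ such that
\begin{equation}\label{bivcond}
z\mapsto r_i(z)\,e^{-M(A_i(z))}\ \text{ is non-increasing for }i=1,2,\qquad r_1(0)+r_2(0)\le1 .
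\end{equation}
\item If $M$ is not finite, (\ref{bivF}) is a survival function if and only if $A_i(z)=(z-z_i)^+$ with $z_1,z_2\ge0$ and $z_1z_2=0$. In that case $X=(U+z_1,U+z_2)$.
\end{enumerate}
In both cases, if $X$ has survival function (\ref{bivF}), then for $z,t\ge0$ and $\{i,j\}=\{1,2\}$,
\begin{equation}\label{diff}
P(X_i-X_j>z,\ U>t)=r_i(z)\,\psi(t+A_i(z)).
\end{equation}
In particular, $P(X_1=X_2,\ U>t)=(1-r_1(0)-r_2(0))\,\psi(t)$.
\end{proposition}
\begin{proof}
Write $\ell(x_1,x_2)=x_2+\Lambda(x_1-x_2)$, where $\Lambda(z)=A_1(z)$ and $\Lambda(-z)=A_2(z)-z$ for $z\ge0$. This is a profile if and only if $A_1,A_2$ are $1$-Lipschitz, which we now assume. We have $D\ell=-\Lambda''(x_1-x_2)$. If this is a Radon measure, so is $D(\ell^2)=2\ell\,D\ell+2\,\partial_1\ell\,\partial_2\ell$. Thus $\ell$ is regular if and only if $r_1,r_2$ have bounded variation on compact subsets of $[0,\infty)$, and we then take them right-continuous.

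The set $\Sigma$ consists of the origin and the two half-axes $\{ze_i:z>0\}$. On the $i$-th half-axis,
\begin{equation}\label{gammas}
\ell=A_i(z),\qquad\gamma_1=-dr_i,\qquad\gamma_2=A_i'\,r_i\,dz .
\end{equation}
At the origin $\gamma_1$ has mass $1-r_1(0)-r_2(0)$, and $\gamma_2$ has none. Note that $\gamma_2\ge0$.

By the definition of $m$, a vector $(c_1,c_2)$ with $c_2>0$ lies in $\mathcal K_\psi(a)$ if and only if $c_1+m(a)c_2\ge0$. The vector $(c_1,0)$ lies in it if and only if $c_1\ge0$. Put $m_n=\max(m,-n)$ and $M_n(a)=\int_0^am_n$ for $n\ge0$. Condition (\ref{cone}) is then equivalent to $r_1(0)+r_2(0)\le1$ together with
\begin{equation}\label{ineq}
dr_i\le m_n(A_i)\,A_i'\,r_i\,dz\quad\text{on }(0,\infty),\qquad n\ge0,\ i=1,2 .
\end{equation}
The function $M_n\circ A_i$ is locally Lipschitz on $[0,\infty)$, with derivative $m_n(A_i)A_i'$. So (\ref{ineq}) says that every $r_ie^{-M_n(A_i)}$ is non-increasing. Since $0\le r_i\le1$, this monotonicity also implies the bounded variation required for regularity.

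If $M$ is finite, then $M_n\to M$ and $M_n-M$ is non-decreasing. Hence all the functions $r_ie^{-M_n(A_i)}$ are non-increasing if and only if $r_ie^{-M(A_i)}$ is. This proves \textit{1}.

If $M$ is not finite, then $r_i(z)\le r_i(0)e^{M_n(A_i(z))}\to0$ wherever $A_i(z)>0$. So $A_i(z)=(z-z_i)^+$ for some $z_i\ge0$, and $r_1(0)+r_2(0)\le1$ forces $z_1z_2=0$. Conversely, for such $A_i$, (\ref{bivF}) is the survival function of $(U+z_1,U+z_2)$. This proves \textit{2}.

Finally, integrate (\ref{lawn}) in $s$ over $(t+A_i,\infty)$ and use (\ref{gammas}):
\begin{align*}
P(X_i-X_j>z,\ U-R_n>t)&=-\int_{(z,\infty)}\psi_n(t+A_i)\,dr_i-\int_z^\infty\psi_n'(t+A_i)\,A_i'\,r_i\,dv\\
&=-\int_{(z,\infty)}d\big[r_i\,\psi_n(t+A_i)\big]=r_i(z)\,\psi_n(t+A_i(z)).
\end{align*}
Letting $n\to\infty$ gives (\ref{diff}).
\end{proof}

\begin{remark}
Under the assumptions of Ricci (2024), $A_i'(0)=f_i(0)/(\lambda h'(1))$. So the last inequality in (\ref{bivcond}) is the second condition in (\ref{ricci}), and (\ref{diff}) reduces to formulas of that paper. For $h=\mathrm{id}$ we have $m\equiv\lambda$, and (\ref{ineq}) is the hazard rate condition of Kulkarni (2006). In general, the two-variable inequality in (\ref{ricci}) is replaced by the same one-variable condition as in the standard case, with the constant $\lambda$ replaced by $m(A_i)$.
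\end{remark}

\subsection{Examples and Specific Cases}
We begin with a construction that works for every generator with finite $M$.

\begin{example}\label{extreme}
Let $M$ be finite and $0\le\eta<1$. Put $q=\frac\eta2\min(e^M,2)$, and define $A$ by $A^{-1}(a)=\int_0^adv/(1-q(v))$. Then $A$ is $1$-Lipschitz and $1-A'=q(A)$. The function $M$ is convex with $M(0)=0$, so it is increasing wherever it is positive. Hence $qe^{-M}=\frac\eta2\min(1,2e^{-M})$ is non-increasing. By Proposition \ref{biv}, the choice $A_1=A_2=A$ gives a survival function, with $P(X_1>X_2)=P(X_1<X_2)=\eta/2$. If $m\le0$, then $q\le1/2$, and $\eta=1$ is allowed as well.
\end{example}

\begin{example}\label{ricciex}
Let $h(u)=\big(\frac{e^{\kappa u}-1}{e^\kappa-1}\big)^\beta$ with $\kappa>0$, $\beta>1$, and let $\bar F_i(z)=h((1+z)^{-\alpha})$ with $\alpha>0$. This is Example 3.3.1 of Ricci (2024), where a sufficient range of parameters is found by direct computation. Here
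$$\frac{uh''(u)}{h'(u)}=\kappa u+(\beta-1)\frac{\kappa u}{1-e^{-\kappa u}}$$
increases from $\beta-1$, so $m\equiv\lambda\beta$. Since $A_i(z)=\frac\alpha\lambda\log(1+z)$,
$$r_ie^{-M(A_i)}=(1+z)^{-\alpha\beta}-\frac\alpha\lambda(1+z)^{-\alpha\beta-1}.$$
Therefore (\ref{bivF}) is a survival function if and only if $\alpha+1/\beta\le\lambda\le2\alpha$.
\end{example}

The next two examples are in arbitrary dimension. We call $\psi$ \emph{$p$-monotone} if $(-1)^k\psi^{(k)}\ge0$ on $(0,\infty)$ for $1\le k\le p$. The inequality for $k=p$ implies the others, as one sees by integrating the derivatives of $\psi_n$ from infinity.

\begin{example}
Consider the Marshall--Olkin profile $\ell(x)=\sum_{I\neq\emptyset}\lambda_I\max_{i\in I}x_i$. Here $\lambda_I\ge0$, $\sum_I\lambda_I=1$, and every index belongs to a set with positive weight. Let $p\le d$ be the largest length of a sequence of sets with positive weight, none of which is contained in the union of its predecessors. We claim that $\psi\circ\ell$ is a survival function if and only if $\psi$ is $p$-monotone.

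Indeed, for $b>0$, $e^{-b\ell}$ is the survival function of the shock model with rates $b\lambda_I$, so $\ell$ is regular. Consider the cone on which the blocks $B_1,\dots,B_k$ of a partition of $[d]$ fail at times $t_1<\dots<t_k$. There the shock model has density $b^ke^{-b\ell}\prod_j\sigma_j$ with respect to $dt_1\cdots dt_k$, where $\sigma_j$ is the sum of the $\lambda_I$ with $I\setminus(B_1\cup\dots\cup B_{j-1})=B_j$. By (\ref{generating}), the $\gamma_k$ are non-negative and mutually singular. They vanish for $k>p$, and $\gamma_p$ charges every neighbourhood of the origin. The claim now follows from (\ref{cone}).

This gives the exact condition for the multivariate version of the distribution in Proposition 3.3.3 of Ricci (2024); see also Mulinacci (2018). For independent shocks to single components, $p=d$, as in McNeil and Ne\v{s}lehov\'a (2009). If every shock spares exactly one component, then $p=2$, and convexity suffices in every dimension.
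\end{example}

\begin{example}\label{logsum}
Let $\ell(x)=\beta^{-1}\log\big(d^{-1}\sum_ie^{\beta x_i}\big)$ with $\beta>0$. Bivariate profiles of this kind appear in Mulinacci and Ricci (2025). Differentiation gives
$$e^{b\ell}D(e^{-b\ell})=\prod_{j=0}^{d-1}(b+j\beta)\prod_i\partial_i\ell .$$
So $\ell$ is admissible if and only if $\prod_{j=0}^{d-1}\big(j\beta-\frac{d}{ds}\big)\psi\ge0$ on $(0,\infty)$. The leading term in $\beta$ is $-(d-1)!\,\beta^{d-1}\psi'$. Hence, if $\psi$ is smooth and $|\psi^{(k)}|\le C|\psi'|$ for $k\le d$, then $\psi\circ\ell$ is an absolutely continuous survival function for all large $\beta$. This applies when $-\psi'(s)$ is proportional to $e^{-s}(2+\sin10s)$. Thus $\psi$ need not be convex, in any dimension.
\end{example}

\section{Properties and Characterizations}
\subsection{First Failure and Restrictions on the Generator}
Let $N=\{i:X_i=U\}$ be the set of components that fail first. For smooth bivariate distributions, Ricci (2024) computed $P(X_1=X_2)$ and proved that $N$ and $U$ are independent. The first statement below extends both results.

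\begin{proposition}\label{first}
Let $X$ have survival function $\psi\circ\ell$, where $\ell$ is a profile on $\R^d$.
\begin{enumerate}
\item For every $I\ne\emptyset$, the limit $\delta(I)=\lim_{\varepsilon\downarrow0}\ell(\varepsilon\one_I)/\varepsilon$ exists, and
$$P(N\cap I\ne\emptyset,\ U>t)=\delta(I)\,\psi(t),\qquad t\ge0.$$
Hence $N$ and $U$ are independent, the law of $N$ depends only on $\ell$, and
$$P(X_1=\dots=X_d)=\sum_{I\ne\emptyset}(-1)^{|I|+1}\delta(I).$$
\item If $M$ is not finite, $W$ is almost surely constant. If $M$ is finite, then in every dimension some admissible profile gives a non-constant $W$.
\item If $P(N=\{i\})>0$ for every $i$, then $\psi^{(d)}$ is a Radon measure on $(0,\infty)$. In particular $\psi\in C^{d-2}(0,\infty)$.
\end{enumerate}
\end{proposition}
\begin{proof}
For $\emptyset\ne I\ne[d]$, the pair $(\min_{i\in I}X_i,\min_{i\notin I}X_i)$ has a survival function of the form (\ref{bivF}), with the same $\psi$ and with $A_1(z)=\ell(z\one_I)$.

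For \textit{1}, (\ref{diff}) with $z=0$ gives $P(N\cap I=\emptyset,U>t)=r_1(0)\psi(t)$, and $r_1(0)=1-\delta(I)$ by right-continuity. The case $I=[d]$ is trivial. The other assertions follow by inclusion--exclusion.

For \textit{2}, suppose that $M$ is not finite. By Proposition \ref{biv}, each $X_i-\min_{j\ne i}X_j$ is constant, and $W_i$ is its positive part. If $M$ is finite, take $(X_1,X_2)$ from Example \ref{extreme} with $\eta>0$, and set $X_3=\dots=X_d=X_2$.

For \textit{3}, fix $i$ and take $I=[d]\setminus\{i\}$. Then $r_1(0)=P(N=\{i\})>0$, so $r_1(z)>0$ for all small $z>0$. Choose such a $z$, common to all $i$, and let $x\in O$ satisfy $\max_jx_j-\min_jx_j<z$. On the event
$$\{x_i<X_i-R_1\le x_i+\varepsilon,\ \min_{j\ne i}X_j-X_i>z\}$$
we have $X-R_1\one>x$. By (\ref{smooth}) and (\ref{diff}),
$$\psi_1(\ell(x))-\psi_1(\ell(x+\varepsilon e_i))\ge r_1(z)\big[\psi_1(x_i+A_1(z))-\psi_1(x_i+\varepsilon+A_1(z))\big].$$
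Dividing by $\varepsilon$, we find $\partial_i\ell(x)>0$ whenever $\ell$ is differentiable at $x$. By the last assertion of Lemma \ref{chain}, $\gamma_d$ is non-negative and charges every neighbourhood of the origin. So, by (\ref{cone}), for each $a>0$ there is $c\in\mathcal K_\psi(a)$ with $c_d>0$, and $L_c\psi$ is a measure on $(a,\infty)$.

Suppose that $\psi,\dots,\psi^{(k)}$ are Radon measures on $(a,\infty)$, where $k<d$. Taking $d-k-1$ primitives of $L_c\psi$ shows that $\psi^{(k+1)}$ is one too. Induction from $k=0$ completes the proof.
\end{proof}

For instance, let $\psi(s)=\exp(-s^\alpha)$ with $\alpha>1$. Then (\ref{mh}) gives $m(a)=\alpha a^{\alpha-1}-(\alpha-1)/a$, which is not integrable at $0$. So, under (\ref{pseudo}), the first failure time can be Weibull with increasing hazard rate only if the lifetimes differ by constants.

The smoothness in \textit{3} cannot be improved. For the profile $d^{-1}\sum_ix_i$, every $d$-monotone $\psi$ gives a survival function with $P(N=\{i\})=1/d$, and $\psi^{(d-1)}$ may have jumps. By Example \ref{logsum}, the hypothesis of \textit{3} does not force $d$-monotonicity.

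\subsection{Representation of the Profile}
Let $U$ have survival function $\psi$, and define its exponential rate of decay
$$\theta=\sup\{b\ge0:\ \E e^{bU}<\infty\}\in[0,\infty].$$
Put $\varphi_b(s)=e^{-bs}$ for $b>0$ and $\varphi_0(s)=-s$. For a random vector $Z$ in the compact set $\bar\Sigma=\{z\in[0,\infty]^d:\min_iz_i=0\}$, define
\begin{equation}\label{ellZ}
\ell_{b,Z}(x)=\begin{cases}-\dfrac1b\log\E\exp\big(-b\max_i(x_i-Z_i)\big),&b>0,\\[2mm] \E\max_i(x_i-Z_i),&b=0.\end{cases}
\end{equation}
The maximum lies between $\min_ix_i$ and $\max_ix_i$, and it equals $(t-Z_i)^+$ at $x=te_i$, $t\ge0$. Hence $\ell_{b,Z}$ is a profile exactly when the law of $Z$ belongs to the following class $\mathcal Z_b$. For $b>0$, every $Z_i$ is almost surely finite. For $b=0$, every $Z_i$ is finite with positive probability.

\begin{proposition}\label{repr}
Let $\psi$ be a pseudo-exponential function with $\theta<\infty$.
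\begin{enumerate}
\item Every profile admissible for $\psi$ equals $\ell_{\theta,Z}$ for a unique law in $\mathcal Z_\theta$.
\item All the laws in $\mathcal Z_\theta$ give admissible profiles if and only if $g=\psi\circ\varphi_\theta^{-1}$ satisfies $g^{(k)}\ge0$ on $\varphi_\theta((0,\infty))$ for $1\le k\le d$.
\end{enumerate}
\end{proposition}
\begin{proof}
Let $\ell$ be admissible. Let $\mathcal C$ be the set of continuous functions $\varphi$ on $[0,\infty)$ such that $D_I(\varphi\circ\ell)\ge0$ on $O$ for all $I\ne\emptyset$. It is a convex cone, closed under locally uniform convergence. It contains the constants and, since $\psi(\ell(x)+t)=\bar F(x+t\one)$, all the translates $\psi(\cdot+t)$ with $t\ge0$. We show that $\varphi_\theta\in\mathcal C$.

For $b>\theta$ put $J(T)=\E[e^{bU};U\le T]$. By the definition of $\theta$,
$$J(T)\to\infty,\qquad\limsup_{T\to\infty}T^{-1}\log J(T)\le b-\theta .$$
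The second property implies $\liminf_TJ(T+n)/J(T)\le e^{(b-\theta)n}$ for every $n\ge1$. For $T>0$, the cone $\mathcal C$ contains the function
$$\phi_{b,T}(s)=\frac1{J(T)}\int_0^Te^{bt}\big(\psi(s+t)-\psi(t)\big)\,dt=-\int_0^se^{-bv}\,\frac{J(v+T)-J(v)}{J(T)}\,dv,$$
where the second equality is Fubini's theorem. Given $n$, choose $b\in(\theta,\theta+n^{-2})$, and then $T$ such that
$$J(T+n)\le e^{1/n}J(T),\qquad J(n)\le J(T)/n .$$
For $0\le v\le n$, the fraction in the last integral lies in $[1-1/n,e^{1/n}]$. So these functions converge locally uniformly to $-\int_0^se^{-\theta v}dv$, and $\varphi_\theta\in\mathcal C$.

If $\theta>0$, it follows that $e^{-\theta\ell}$ is a survival function satisfying (\ref{standard}). Theorem \ref{GM} then gives \textit{1}.

If $\theta=0$, then $D_I(-\ell)\ge0$ for all $I\ne\emptyset$. By Lemma \ref{comp}, $e^{-b\ell}$ is a survival function for every $b>0$, so $\ell=\ell_{b,Z^b}$ for some $Z^b$. Along a sequence $b\to0$, the vectors $Z^b$ converge in law to some $Z$ in $\bar\Sigma$. For fixed $x$, the function $z\mapsto\max_i(x_i-z_i)$ is bounded and continuous on $\bar\Sigma$. Therefore
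$$\ell(x)=\E\max_i(x_i-Z_i^b)+O(b)\longrightarrow\ell_{0,Z}(x).$$
The law of $Z$ is in $\mathcal Z_0$ because $\ell$ is a profile. For uniqueness, the right derivative of $\ell_{0,Z}$ in $x_i$ is
$$P(Z_i<\infty,\ Z_j-Z_i\ge x_j-x_i\text{ for all }j).$$
This determines the law of $Z-Z_i\one$ on $\{Z_i<\infty\}$. Since $\min_jZ_j=0$, it determines the law of $Z$ on that event, and these events cover the whole space. This proves \textit{1}.

For \textit{2}, first assume the condition on $g$. For $z\in\bar\Sigma$, $b>0$ and $x\in O$,
$$\exp\big(-b\max_i(x_i-z_i)\big)=P(\xi_b\one+z>x).$$
So all the $D_I$ of this function are non-negative. Subtracting $1$, dividing by $b$ and letting $b\to0$, the same holds for $-\max_i(x_i-z_i)$. Averaging over $Z$, we get $D_I(\varphi_\theta\circ\ell_{\theta,Z})\ge0$ for $I\ne\emptyset$. Lemma \ref{comp} applies to $\psi\circ\ell_{\theta,Z}=g\circ\varphi_\theta\circ\ell_{\theta,Z}$.

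Conversely, fix $k\le d$ and let $Z$ be uniform on $\{\one-e_1,\dots,\one-e_k\}$. If $x\in O$ and $\max_ix_i-\min_ix_i<1$, then
$$\psi(\ell_{\theta,Z}(x))=g\Big(\frac1k\sum_{i=1}^k\varphi_\theta(x_i)\Big).$$
If this is a survival function, its alternating sums in $x_1,\dots,x_k$ are probabilities. In the variables $\varphi_\theta(x_i)$, this says that near each point of its domain, $g$ has non-negative $k$-th differences for all small steps. Hence $g^{(k)}\ge0$.
\end{proof}

\begin{remark}
For $0<\theta<\infty$ we have $g(u)=h(u^{\lambda/\theta})$, which generates the same pseudo product as $h$. Statement \textit{1} says that $g^{-1}\circ\bar F$ is always a survival function with the standard weak lack-of-memory property. Ricci (2024) showed, with the family in Example \ref{ricciex}, that $h^{-1}\circ\bar F$ may fail to be one. There $\theta=\lambda\beta$, and the failure disappears once the generator is normalized by the decay rate of the minimum.
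\end{remark}

\begin{remark}
For $\theta=0$, the condition in \textit{2} is that $\psi$ be $d$-monotone. It holds in all dimensions for $\psi(s)=(1+s)^{-\alpha}$ with $\alpha>0$, and for $\psi(s)=\exp(-s^\alpha)$ with $0<\alpha<1$. For such $\psi$, the survival functions satisfying (\ref{pseudo}) are exactly
$$\bar F(x)=\psi\big(\E\max_i(x_i-Z_i)\big),$$
where the law of $Z$ ranges over $\mathcal Z_0$. Similarly, if $h$ is a probability generating function with $h'(0)>0$, then $\theta=\lambda$, and they are exactly the distortions by $h$ of the distributions in Theorem \ref{GM} with $b=\lambda$.

The step from alternating differences to an expected maximum is a version of the characterization of surplus functions in random utility theory. See Fosgerau et al.\ (2013) and S{\o}rensen and Fosgerau (2022) for this circle of results, associated with Williams, Daly, Zachary and McFadden. Sufficiency in \textit{2} is the known distortion argument of Lemma \ref{comp}. The new points are that admissibility for $\psi$ forces the form (\ref{ellZ}), and that the condition on $g$ is necessary.
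\end{remark}

\section{Dependence Structure}
In this section $d=2$ and $M$ is finite; otherwise $X_1-X_2$ is constant and Kendall's tau equals $1$. For $a>0$, the distribution $-e^{m(a)s}\psi'$ is then a non-increasing function on $(a,\infty)$. So $\psi$ has a density $f=-\psi'$, which we take right-continuous on $(0,\infty)$. It vanishes at infinity, because $f(s)\le e^{|m(1)|}\int_{s-1}^sf$ for $s>2$.

\subsection{Kendall Distribution Function}
Let (\ref{bivF}) be a survival function. On each bounded interval, (\ref{ineq}) with $n=0$ gives $dA_i'\ge-CA_i'\,dz$ for some $C$, so $e^{Cz}A_i'$ is non-decreasing there. Hence $A_i'=1-r_i>0$ wherever $A_i>0$, and $A_i$ maps $\{A_i>0\}$ bijectively onto $(0,\infty)$. We define $q_i=r_i\circ A_i^{-1}$ on $(0,\infty)$. By (\ref{bivcond}),
\begin{equation}\label{qbound}
0\le q_i<1,\qquad q_1+q_2\le(r_1(0)+r_2(0))\,e^M\le e^M .
\end{equation}
The next formula is that of Proposition 5.1.1 in Ricci (2024), now without differentiability of $h$. As there, $K(v)=P(\bar F(X)\le v)$.

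\begin{proposition}\label{kendall}
For $s>0$,
\begin{equation}\label{K}
P(S>s)=\psi(s)+f(s)\int_0^s(q_1+q_2)(a)\,da .
\end{equation}
Since $\bar F(X)=\psi(S)$, this equals $K(\psi(s))$ for all but countably many $s$.
\end{proposition}
\begin{proof}
Use (\ref{law}) and (\ref{gammas}), and put $z=A_i^{-1}(s)$. By (\ref{diff}), the part of the $i$-th half-axis beyond $z$ contributes $P(X_i-X_j>z)=r_i(z)\psi(s)$. The part $(0,z]$ contributes
$$\gamma_1((0,z])\,\psi(s)+\gamma_2((0,z])\,f(s)=(r_i(0)-r_i(z))\,\psi(s)+f(s)\int_0^sq_i(a)\,da .$$
The origin contributes $(1-r_1(0)-r_2(0))\psi(s)$. Adding these terms gives (\ref{K}).
\end{proof}

\subsection{Range of Kendall's Tau}
Since Proposition \ref{biv} describes all the admissible marginals, we can determine how much negative dependence a generator allows.

\begin{proposition}
Let $M$ be finite and put
$$\tau_*=1-4\int_0^\infty f(s)^2\int_0^s\min\big(e^{M(a)},2\big)\,da\,ds .$$
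Among the survival functions (\ref{bivF}) with the given $\psi$, the set of values of Kendall's tau is $[\tau_*,1]$ if $m\le0$ everywhere, and $(\tau_*,1]$ otherwise.
\end{proposition}
\begin{proof}
The marginals are continuous, so $\tau=4\,\E\psi(S)-1$. We have $\E\psi(S)=1-\int_0^\infty f(s)P(S>s)\,ds$ and $\int_0^\infty f\psi=1/2$. So (\ref{K}) gives
$$\tau=1-4\int_0^\infty f(s)^2\int_0^s(q_1+q_2)(a)\,da\,ds .$$
By (\ref{qbound}), $\tau\ge\tau_*$. The distributions of Example \ref{extreme} have $q_1+q_2=\eta\min(e^M,2)$. Taking $\eta>0$ shows that $\tau_*$ is finite, and their Kendall's tau is $1-\eta(1-\tau_*)$. They realize every value in $(\tau_*,1]$, and also $\tau_*$ when $m\le0$.

If $m$ is positive somewhere, then $M(a)\to\infty$. For large $a$ we then have $q_1+q_2<2=\min(e^M,2)$. As $f$ does not vanish almost everywhere on any half-line, $\tau>\tau_*$.
\end{proof}

\begin{example}
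For the standard property we may take $\psi(s)=e^{-s}$, so that $M(a)=a$ and
$$\tau_*=1-2\int_0^\infty e^{-2a}\min(e^a,2)\,da=-\tfrac12 .$$
Thus Kendall's tau ranges exactly over $(-1/2,1]$ in the bivariate class (\ref{standard}). For $\psi(s)=(1+s)^{-\alpha}$ we have $m\equiv0$, and the range is $[1/(2\alpha+1),1]$.
\end{example}

\section{Conclusions}
We have characterized the survival functions with the pseudo weak lack-of-memory property in every dimension, with no assumption on the generator or on the smoothness of the marginals. The criterion is explicit for all generators when $d=2$, where it also gives the exact range of Kendall's tau. It is explicit in every dimension for the generators with $\theta<\infty$ that satisfy the monotonicity condition of Proposition \ref{repr}. For the remaining generators and $d\ge3$, Proposition \ref{main} is still necessary and sufficient, but we have not obtained a parametrization of the admissible profiles.

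\section*{References}
\begingroup\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}
Basu, K., Owen, A.B. (2016). Transformations and Hardy--Krause variation. \emph{SIAM J. Numer. Anal.} 54, 1946--1966.

Block, H.W., Basu, A.P. (1974). A continuous bivariate exponential extension. \emph{J. Amer. Statist. Assoc.} 69, 1031--1037.

Fosgerau, M., McFadden, D., Bierlaire, M. (2013). Choice probability generating functions. \emph{J. Choice Model.} 8, 1--18.

Ghurye, S.G., Marshall, A.W. (1984). Shock processes with aftereffects and multivariate lack of memory. \emph{J. Appl. Probab.} 21, 786--801.

Herrmann, K., Hofert, M., Mailhot, M., Sadr, N. (2026). Morillas-type transformations of copulas and stable tail dependence functions. arXiv:2607.19079.

Kulkarni, H.V. (2006). Characterizations and modelling of multivariate lack of memory property. \emph{Metrika} 64, 167--180.

Lin, G.D., Dou, X., Kuriki, S. (2019). The bivariate lack-of-memory distributions. \emph{Sankhy\=a A} 81, 273--297.

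Marshall, A.W., Olkin, I. (1967). A multivariate exponential distribution. \emph{J. Amer. Statist. Assoc.} 62, 30--44.

Marshall, A.W., Olkin, I. (2015). A bivariate Gompertz--Makeham life distribution. \emph{J. Multivariate Anal.} 139, 219--226.

McNeil, A.J., Ne\v{s}lehov\'a, J. (2009). Multivariate Archimedean copulas, $d$-monotone functions and $\ell_1$-norm symmetric distributions. \emph{Ann. Statist.} 37, 3059--3097.

Morillas, P.M. (2005). A method to obtain new copulas from a given one. \emph{Metrika} 61, 169--184.

Mulinacci, S. (2018). Archimedean-based Marshall--Olkin distributions and related dependence structures. \emph{Methodol. Comput. Appl. Probab.} 20, 205--236.

Mulinacci, S., Ricci, M. (2025). Kaminsky type functional equations and bivariate residual lifetimes distributions. arXiv:2508.05079.

Ressel, P. (2012). Functions operating on multivariate distribution and survival functions, with applications to classical mean-values and to copulas. \emph{J. Multivariate Anal.} 105, 55--67.

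Ricci, M. (2024). A generalization of bivariate lack-of-memory properties. arXiv:2401.11457.

S{\o}rensen, J.R.-V., Fosgerau, M. (2022). How McFadden met Rockafellar and learned to do more with less. \emph{J. Math. Econom.} 100.
\par\endgroup
\end{document}
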